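# Finding Optimal and Nearly Optimal Baire Distances for Multi-Channel Data

Claude

*Autonomous unpublished manuscript*

## Abstract

For $m$ data with $n$ channels, every permutation of the channels defines a Baire distance with base $\epsilon$. Bradley and Braun minimise the sum of the pairwise distances by gradient descent, in time $O(n^2m^2)$ and for $\epsilon$ below an unspecified constant. We carry out a descent in time $O(nm\log m)$. Unless it meets a tie between different partitions of the data, it is optimal for all $\epsilon\le 4/m^2$, a range which is best possible up to a factor $2+o(1)$. For arbitrary data and every $\epsilon\in(0,1)$, a new descent of order $r$ comes within a factor $1+\epsilon^r/(1-\epsilon)$ of the minimum, using $O(n^{r+1}m)$ operations. This gives a polynomial-time approximation scheme for every fixed base. Exact minimisation is NP-hard for every base, already for binary channels. Assuming $\mathrm P\ne\mathrm{NP}$, this confirms a conjecture of Bradley and Braun.

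## Keywords

**Baire Distance, Ultrametrics, Gradient Descent, Approximation Scheme, Computational Complexity**

## 1. Introduction

The Baire distance compares two words by the length of their common prefix, and it leads to fast hierarchical clustering [1]. For multi-channel data it depends on the order in which the channels are read. Bradley and Braun [2] proposed to choose the order which minimises the sum $E^\sigma(\epsilon)$ of all pairwise distances, where $\sigma$ is the permutation and $\epsilon$ the base. Their main result (Theorems 2.12 and 2.18 of [2]) is that gradient descent finds the minimum for $\epsilon$ below some data-dependent constant, and that a descent takes time $O(n^2m^2)$ for $m$ data and $n$ channels. No value is given for the constant, and no guarantee for the descent at larger bases. They conjecture that no polynomial-time algorithm finds the minimum for all bases below a prescribed threshold. Ultrametric criteria have since been used for feature selection [3], but we know of no later progress on this minimisation problem.

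In this article the result of [2] is strengthened in running time and in the range of $\epsilon$. First, a descent can be computed in time $O(nm\log m)$, together with an explicit number $C$ such that it is optimal for all $\epsilon\le C$. We have $C\ge4/m^2$ unless the descent meets a tie between two channels which partition the data differently (Theorem 2.9). Our main result needs no condition on ties or on the base. For every $r\ge1$ we define a *descent of order $r$*, the case $r=1$ being gradient descent, and prove that its output satisfies

$$E^\sigma(\epsilon)\le\Big(1+\frac{\epsilon^r}{1-\epsilon}\Big)\min_\tau E^\tau(\epsilon)$$

for all data and any given $\epsilon\in(0,1)$ (Theorem 2.13). For fixed $\epsilon$ and $\delta$, the factor $1+\delta$ is thus reached in polynomial time, almost linear in $m$ (Corollary 2.14).

The remaining restrictions are necessary under standard assumptions. Exact minimisation is NP-hard for every base (Theorem 3.3), which proves the conjecture if $\mathrm P\neq\mathrm{NP}$. It also shows that the result of [2] needs a condition on ties. Optimality is proved there for an algorithm which keeps all ties, and the time bound for an algorithm which follows a single path. Unless $\mathrm P=\mathrm{NP}$, no algorithm has both properties on all data. Moreover, the degree of the polynomial in an approximation scheme must depend on $\delta$, unless all of W[1] has randomised fixed-parameter algorithms (Theorem 3.5).

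The closest general problem is the minimum linear ordering problem, in which a submodular function is summed over the prefixes of a permutation. For monotone functions it has a 2-approximation [4] and is NP-hard [5]; see [6] for recent work on the general case. There all prefixes have equal weight, whereas here the weights decay geometrically. Two of our tools are classical. The fast descent uses Hopcroft's rule of processing only the smaller parts of a split block [7] [8]. Keeping one best sequence per state, as the descent of order $r$ does, is the idea behind the Viterbi algorithm and per-survivor processing [9]. What is new in that descent is the treatment of channels which a surviving sequence has already used, and the resulting error bound.

## 2. Optimising the Baire Distance

After fixing notation, we determine a range of bases in which gradient descent is exact and show how to compute it quickly. We then pass to descents of higher order, which deal with all bases.

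### 2.1. The Cost Function

Let $X$ be a set of $m\ge2$ data with channels $p_j$, $j\in N=\{1,\dots,n\}$. Different data may agree in all channels. The values of each channel are taken to be integers in $\{1,\dots,m\}$, which can be arranged by sorting in time $O(nm\log m)$. Running times count arithmetic operations, comparisons and memory accesses. For rational $\epsilon$, all numbers involved have polynomial bit length.

**Definition 2.1.** *For $\sigma\in S_n$, let $\ell^\sigma(x,y)\in\{0,\dots,n\}$ be the length of the longest common prefix of the words $p_{\sigma(1)}(x)\cdots p_{\sigma(n)}(x)$ and $p_{\sigma(1)}(y)\cdots p_{\sigma(n)}(y)$. For $\epsilon\in(0,1)$ put*

$$E^\sigma(\epsilon)=\sum_{(x,y)\in X^2}\epsilon^{\ell^\sigma(x,y)},\qquad E^*(\epsilon)=\min_{\sigma\in S_n}E^\sigma(\epsilon).$$

This is the cost function of [2]. A set $J\subseteq N$ *separates* a pair $(x,y)$ if $p_j(x)\ne p_j(y)$ for some $j\in J$. Let $f(J)$ be the number of ordered pairs separated by $J$. It is an even integer. Let $\Pi_J$ be the partition of $X$ according to the values in $J$. Then $c(J)=m^2-f(J)$ is the sum of the squared block sizes of $\Pi_J$.

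The *weight* of a channel $j$ at $J$ is

$$f(j\mid J)=f(J\cup\{j\})-f(J).$$

These are the edge weights of the graph $\Gamma_\Delta$ in [2]. Since $f$ counts the elements of a union of sets, it is monotone, submodular and subadditive:

$$f(I)\le f(J)\ \text{ and }\ f(j\mid J)\le f(j\mid I)\quad\text{for } I\subseteq J,\qquad f(I\cup I')\le f(I)+f(I'). \tag{1}$$

From now on a *word* is a sequence $P=j_1\cdots j_t$ of distinct channels, and we also write $P$ for the set of its letters. Its *cost* is

$$L(P)=\sum_{\nu=1}^t f\big(j_\nu\mid\{j_1,\dots,j_{\nu-1}\}\big)\,\epsilon^{\nu-1}.$$

This is the sum of the distances of the pairs separated by $P$, for any permutation beginning with $P$. For a permutation $\sigma$ we write

$$J_t^\sigma=\{\sigma(1),\dots,\sigma(t)\},\qquad F_t^\sigma=f(J_t^\sigma),\qquad w_t^\sigma=F_t^\sigma-F_{t-1}^\sigma,$$

with $J_t^\sigma=\varnothing$ for $t\le0$.

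**Lemma 2.2.** *For every $\sigma\in S_n$,*

$$E^\sigma(\epsilon)=L(\sigma)+c(N)\epsilon^n,\qquad (1-\epsilon)\sum_{t=1}^nF_t^\sigma\epsilon^{t-1}=L(\sigma)-f(N)\epsilon^n, \tag{2}$$

$$E^\sigma(\epsilon)=m^2\epsilon^n+(1-\epsilon)\sum_{t=1}^nF_t^\sigma\epsilon^{t-1}=m^2-(1-\epsilon)\sum_{t=1}^nc(J_t^\sigma)\epsilon^{t-1}. \tag{3}$$

*Proof.* Exactly $w_t^\sigma$ pairs have $\ell^\sigma=t-1$, and $c(N)$ pairs have $\ell^\sigma=n$. This gives the first identity. The second is summation by parts, and (3) follows from $c+f=m^2$. □

### 2.2. An Explicit Threshold for Gradient Descent

**Definition 2.3.** *A permutation $\sigma$ is a* descent *if, for each $t$, the channel $\sigma(t)$ has least weight at $J_{t-1}^\sigma$ among the channels outside $J_{t-1}^\sigma$. It is* asymptotically optimal *if $(w_1^\sigma,\dots,w_n^\sigma)$ is lexicographically minimal over $S_n$.*

Every asymptotically optimal permutation is a descent. Algorithm 2.10 of [2] finds all asymptotically optimal permutations, but may visit all $2^n$ subsets of $N$. Algorithm 2.17 of [2] follows one descent. We begin by giving the constant of Theorem 2.12 of [2] a value.

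**Proposition 2.4.** *An asymptotically optimal permutation $\sigma$ satisfies $E^\sigma(\epsilon)=E^*(\epsilon)$ for all $0<\epsilon\le2/m^2$.*

*Proof.* Let $\tau\in S_n$. If $F_t^\tau=F_t^\sigma$ for all $t$, the costs agree. Otherwise let $k$ be the first index where they differ. Then $F_k^\tau\ge F_k^\sigma+2$. For $t>k$ we have $F_t^\tau\ge2$ and $F_t^\sigma\le m^2$. By (3),

$$E^\tau(\epsilon)-E^\sigma(\epsilon)\ge\epsilon^{k-1}\big(2(1-\epsilon)-(m^2-2)\epsilon\big)=\epsilon^{k-1}(2-m^2\epsilon)\ge0.\qquad\square$$

A single descent can fail, however small the base.

**Example 2.5.** Let $X=\{0,1\}^2$. Let channel 1 be the first coordinate, and let channels 2 and 3 both be the second coordinate. The orders $123$ and $231$ are descents, with $(F_t)=(8,12,12)$ and $(8,8,12)$ respectively. The first is worse for every $\epsilon$.

We say that a descent $\sigma$ meets an *essential tie* if for some $t$ a channel $u\notin J_{t-1}^\sigma$ has the same weight at $J_{t-1}^\sigma$ as $\sigma(t)$, but $\Pi_{J_{t-1}^\sigma\cup\{u\}}\ne\Pi_{J_t^\sigma}$. To a descent we attach the number

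$$C(\sigma)=\min\left(\{1\}\cup\left\{\frac{f(u\mid J_{t-1}^\sigma)-w_t^\sigma}{f(u\mid J_t^\sigma)}\ :\ 1\le t\le n,\ u\in N,\ f(u\mid J_t^\sigma)>0\right\}\right). \tag{4}$$

Its meaning comes from the following exchange argument.

**Lemma 2.6.** *Let $\tau\in S_n$, $J=J_{t-1}^\tau$ and $u=\tau(t)$, and let $v\notin J_t^\tau$. Let $\tau'$ arise from $\tau$ by moving $v$ forward to position $t$. Put $A=f(u\mid J\cup\{v\})$ and $B=f(v\mid J\cup\{u\})$. Then $A-B=f(u\mid J)-f(v\mid J)$, and*

$$E^{\tau'}(\epsilon)-E^\tau(\epsilon)\le\epsilon^{t-1}\big(\epsilon A-(A-B)\big).$$

*Proof.* Expanding $f(J\cup\{u,v\})$ in both orders gives the identity.

Pairs separated by $J$ keep their distance, so consider the others. Those separated by $v$ have the new distance $\epsilon^{t-1}$. This equals the old distance if $u$ separates them too. The remaining $B$ of them increase their distance by at most $\epsilon^{t-1}$ each.

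For a pair not separated by $v$, the first separating channel, if any, stays the same and does not move forward. So its distance does not increase. For the $A$ such pairs separated by $u$, it drops from $\epsilon^{t-1}$ to $\epsilon^t$. The total change is at most $\epsilon^{t-1}(B-(1-\epsilon)A)$. □

To compute a descent we store a partition by giving each datum the label of its block, and each label the size of its block. To *refine* a partition by $R\subseteq X$ means to replace each block $Q$ by the non-empty sets among $Q\cap R$ and $Q\setminus R$.

**Lemma 2.7.** *A stored partition can be refined by $R$, and its sum of squared block sizes updated, in time $O(|R|)$.*

*Proof.* One pass through $R$ counts $|Q\cap R|$ for the blocks $Q$ which meet $R$. For each of these with $Q\not\subseteq R$, create a new label, adjust the sizes, and subtract $2|Q\cap R|\,|Q\setminus R|$ from the sum. A second pass relabels the elements of $R$ in these blocks. Finally, reset the counters which were used. □

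**Algorithm 2.8.** (Fast descent) *Input.* The data $X$.

*Step 0.* Set $J=\varnothing$ and $C=1$. Store $\Pi_J$ and all $\Pi_{J\cup\{j\}}$, $j\in N$, with their sums of squared block sizes.

*Step 1.* Append to $\sigma$ all channels outside $J$ of weight zero, and add them to $J$. Stop if $J=N$.

*Step 2.* Choose $v\notin J$ of least weight. Inside each block of $\Pi_J$, mark all blocks of $\Pi_{J\cup\{v\}}$ except one of largest size. Refine every stored partition by every marked block. Append $v$ to $\sigma$, add it to $J$, and update $C$ with the quotients (4) of this step. Return to Step 1.

*Output.* $\sigma$ and $C$.

**Theorem 2.9.** *Algorithm 2.8 computes a descent $\sigma$ and the number $C(\sigma)$ in time $O(nm\log m)$. For every descent $\sigma$ the following hold.*

1. *$E^\sigma(\epsilon)=E^*(\epsilon)$ for all $\epsilon\in(0,1)$ with $\epsilon\le C(\sigma)$.*
2. *If $\sigma$ meets no essential tie, then $C(\sigma)\ge4/m^2$.*

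*Proof.* Step 1 changes none of the stored partitions, and its quotients in (4) equal 1. In Step 2, two data in the same block of $\Pi_J$ are separated by $v$ if and only if some marked block contains exactly one of them. So the refinements turn $\Pi_J$ into $\Pi_{J\cup\{v\}}$, and $\Pi_{J\cup\{j\}}$ into $\Pi_{J\cup\{v,j\}}$. Hence each weight $f(j\mid J)=c(J)-c(J\cup\{j\})$ is available in constant time throughout, and the output is correct.

Step 0 costs $O(nm)$. Each execution of Step 2 uses up a channel and properly refines $\Pi_J$, so there are at most $\min\{n,m-1\}$ of them. Apart from the refinements, Steps 1 and 2 cost $O(n+m)$ per execution, hence $O(nm)$ in total. A marked block has at most half the size of the block of $\Pi_J$ containing it. Each datum therefore lies in a marked block at most $\log_2m$ times. By Lemma 2.7 all refinements together cost $O(nm\log m)$.

For assertion 1, suppose that some minimiser $\tau$ agrees with $\sigma$ in the first $t-1$ positions, and that $u=\tau(t)$ differs from $v=\sigma(t)$. Apply Lemma 2.6. As $\sigma$ is a descent, $A-B\ge0$. If $A>0$, then $(A-B)/A$ is one of the quotients in (4), and so is at least $\epsilon$. Thus $\epsilon A-(A-B)\le0$, whether or not $A=0$. Hence $\tau'$ is a minimiser which agrees with $\sigma$ in $t$ positions. By induction, $\sigma$ is a minimiser.

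For assertion 2, write a quotient in (4) as $(A-B)/A$ with $A>0$, taking $J=J_{t-1}^\sigma$ and $v=\sigma(t)$. Since $A>0$, the partitions $\Pi_{J\cup\{u\}}$ and $\Pi_{J\cup\{v\}}$ differ. There is no essential tie, so the even integer $g=A-B$ is at least 2. The numbers $A$ and $B$ count disjoint sets of pairs of distinct data, whence $2A=A+B+g\le m(m-1)+g$. Therefore

$$\frac gA\ge\frac{2g}{m(m-1)+g}\ge\frac4{m(m-1)+2}\ge\frac4{m^2}.\qquad\square$$

The input has $nm$ entries, so the running time is linear up to the logarithm. The next example shows that $4/m^2$ cannot be improved by more than a factor $2+o(1)$.

**Example 2.10.** Let $m=2h$ with $h\ge4$ even. Let channels 2 and 3 both be the indicator of a set $Y$ of $h$ data. Let channel 1 be the indicator of a set with $h/2+1$ elements in $Y$ and $h/2$ elements outside $Y$. Then

$$f(\{1\})=2h^2-2,\qquad f(\{2\})=2h^2,\qquad f(\{1,2\})=3h^2-2.$$

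The order $\sigma=123$ is an asymptotically optimal descent without essential ties, and $C(\sigma)=8/m^2$. For $\tau=231$, Equation (3) gives $E^\tau-E^\sigma=(1-\epsilon)(2-(h^2-2)\epsilon)$. So $\sigma$ is not optimal once $\epsilon>8/(m^2-8)$.

### 2.3. Finding Nearly Optimal Permutations for Every Base

Example 2.10 shows that for a fixed base one has to look beyond gradient descent. It is not enough to optimise the first few positions by exhaustive search, since the weights may grow along the permutation and late positions may carry most of the cost. Instead, we keep one word for every set of $r-1$ channels which an optimal permutation might have used last.

The difficulty is that the word kept may already contain the channel which the optimal permutation uses next. We then take an ordinary gradient step. For a word $P$ with fewer than $n$ letters and $v\in N$, define

$$P*v=\begin{cases}Pv,&v\notin P,\\ Pu,&v\in P,\end{cases}$$

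where $u$ is a channel outside $P$ of least weight at $P$. In both cases $P*v$ is a word with one more letter than $P$, and it contains $v$.

**Algorithm 2.11.** (Descent of order $r$) *Input.* The data $X$, a base $\epsilon$, an order $r\ge1$, and a depth $T\in\{1,\dots,n\}$. Put $s_t=\min\{t,r-1\}$.

*Step 0.* Let $P_0(\varnothing)$ be the empty word.

*Step $t+1\le T$.* For every $W$ for which $P_t(W)$ is defined, and every $v\in N\setminus W$, offer the word $P_t(W)*v$ to all subsets $W'\subseteq W\cup\{v\}$ of size $s_{t+1}$. For each $W'$ which receives an offer, let $P_{t+1}(W')$ be an offered word of least cost $L$.

*Output.* A word $P_T(W)$ of least cost, completed in any way to a permutation $\sigma$.

Ties are broken arbitrarily. By induction, $P_t(W)$ has $t$ distinct letters and contains $W$. For $r=1$ there is only the set $W=\varnothing$, and the algorithm is gradient descent.

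**Lemma 2.12.** *Let $\tau\in S_n$, and let $W_t=J_t^\tau\setminus J_{t-r+1}^\tau$ consist of the last $s_t$ of its first $t$ channels. For $0\le t\le T$ the word $P_t(W_t)$ is defined, and*

$$L\big(P_t(W_t)\big)\le\sum_{\nu=1}^t\big(w_\nu^\tau+F_{\nu-r}^\tau\big)\epsilon^{\nu-1}.$$

*Proof.* We omit the superscript $\tau$ and use induction, the case $t=0$ being trivial. Assume the claim for some $t<T$. Put $P=P_t(W_t)$, $v=\tau(t+1)$ and $K=J_{t+1-r}$. Then $J_t$ is the disjoint union of $K$ and $W_t$.

We have $v\notin W_t$ and $W_{t+1}\subseteq W_t\cup\{v\}$, so $P*v$ is offered to $W_{t+1}$. It therefore suffices to show that the last letter of $P*v$ has weight at most $w_{t+1}+f(K)$ at $P$.

Suppose first that $v\notin P$. Since $W_t\subseteq P$, the inequalities (1) give

$$f(v\mid P)\le f(v\mid W_t)\le f(J_{t+1})-f(W_t)=w_{t+1}+f(J_t)-f(W_t)\le w_{t+1}+f(K).$$

Suppose now that $v\in P$. Both $P$ and $J_t$ have $t$ elements, and $v\notin J_t$. Hence some $u'\in J_t$ is missing from $P$. As $W_t\subseteq P$, this channel lies in $K$. The appended channel $u$ has least weight, so

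$$f(u\mid P)\le f(u'\mid P)\le f(\{u'\})\le f(K).\qquad\square$$

Thus every error is charged to channels which $\tau$ used at least $r$ positions earlier. This is the source of the factor $\epsilon^r$ in our main result.

**Theorem 2.13.** *Let $\epsilon\in(0,1)$ and $r\ge1$. Algorithm 2.11 uses $O(Tn^rm)$ operations. For $T=n$ and arbitrary data, its output satisfies*

$$E^\sigma(\epsilon)\le\Big(1+\frac{\epsilon^r}{1-\epsilon}\Big)E^*(\epsilon). \tag{5}$$

*If no channel is constant, then for every depth $T$,*

$$E^\sigma(\epsilon)\le\Big(1+\frac{\epsilon^r}{1-\epsilon}+m\epsilon^T\Big)E^*(\epsilon). \tag{6}$$

*Proof.* Let $\tau$ be a minimiser, and let $P$ be the word chosen for the output. Lemma 2.12 and the second identity in (2) give

$$L(P)\le L(\tau)+\epsilon^r\sum_{s=1}^nF_s^\tau\epsilon^{s-1}\le\Big(1+\frac{\epsilon^r}{1-\epsilon}\Big)L(\tau). \tag{7}$$

For $T=n$, adding $c(N)\epsilon^n$ yields (5).

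In general, the pairs not separated by $P$ have distance at most $\epsilon^T$, so $E^\sigma(\epsilon)\le L(P)+m^2\epsilon^T$. A non-constant channel separates at least $2(m-1)\ge m$ ordered pairs. If no channel is constant, then $E^*(\epsilon)\ge w_1^\tau\ge m$. Together with (7) and $L(\tau)\le E^*(\epsilon)$, this gives (6).

It remains to bound the cost of Step $t+1$. Put $s=s_t\le r-1$. There are at most $\binom ns$ words $P=P_t(W)$. By Lemma 2.7, refining a partition by all blocks of one channel costs $O(m)$. So $\Pi_P$ and all weights at $P$ are found in time $O(nm)$.

Each of the at most $n$ words $P*v$ is offered to at most $s+1$ sets. Each set is located in time $O(s+1)$ in an array of size at most $n^{r-1}$, indexed by the sorted elements of the set. An offer is recorded as its cost, a pointer to $P$ and the new letter. Only the winning words are written out, at a total cost of $O(n^r)$. The step therefore costs

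$$O\left(\binom ns\big(nm+n(s+1)^2\big)+n^r\right)=O(n^rm),$$

because $(s+1)^2/s!$ is bounded. □

**Corollary 2.14.** *Fix $\epsilon\in(0,1)$ and $\delta\in(0,1]$, and put*

$$r=\left\lceil\frac{\log\big(2/(\delta(1-\epsilon))\big)}{\log(1/\epsilon)}\right\rceil.$$

*For arbitrary data, a permutation with $E^\sigma(\epsilon)\le(1+\delta)E^*(\epsilon)$ can be found with $O(n^rm\log m)$ operations, the implied constant depending on $\epsilon$ and $\delta$.*

*Proof.* Moving a constant channel to the front decreases no $\ell^\sigma(x,y)$. So some minimiser begins with all $n_0$ constant channels. For permutations of this form, the cost is $\epsilon^{n_0}$ times the cost for the remaining channels. We may thus assume that no channel is constant. Apply Theorem 2.13 with

$$T=\min\big\{n,\ \lceil\log(2m/\delta)/\log(1/\epsilon)\rceil\big\},$$

using (5) if $T=n$ and (6) otherwise. □

For the classical base $\epsilon=1/2$, the factor in (5) is $1+2^{1-r}$. For $\epsilon=1/10$, order two already comes within $1.2\%$ of the minimum. Order one gives a guarantee for gradient descent itself.

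**Corollary 2.15.** *Every descent $\sigma$, in particular the output of Algorithm 2.8, satisfies $E^\sigma(\epsilon)\le E^*(\epsilon)/(1-\epsilon)$ for all $\epsilon\in(0,1)$ simultaneously.*

*Proof.* For each $\epsilon$, the descent $\sigma$ is a possible output of Algorithm 2.11 with $r=1$ and $T=n$. □

This factor is sharp, even for asymptotically optimal permutations. So the higher orders improve on the method of [2] at every fixed base.

**Example 2.16.** Let $n>q$ and $m\ge(q+2)(a+1)$. Choose disjoint sets $Y_1,\dots,Y_q\subseteq X$ of size $a$, and a further disjoint set $Y_0$ of size $a+1$. Channel $i\le q$ is the indicator of $Y_i$, and the other $n-q$ channels are indicators of $Y_0$.

After $i<q$ of the first $q$ channels have been used, each remaining one of them has weight $2a(m-ia-a)$. This is less than the weight $2(a+1)(m-ia-a-1)$ of the other channels. Every descent therefore begins with the channels $1,\dots,q$ in some order, and costs at least

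$$2a(m-qa)\frac{1-\epsilon^q}{1-\epsilon}.$$

Beginning with the indicators of $Y_0$ costs at most $2(a+1)m+m^2\epsilon^{n-q}$. Let $n\to\infty$, then $m\to\infty$, and then $a,q\to\infty$. The quotient of the two bounds tends to $1/(1-\epsilon)$.

## 3. Limits of Efficient Optimisation

In this section we first show that the approximation in Theorem 2.13 and the condition on ties in Theorem 2.9 cannot be avoided, unless $\mathrm P=\mathrm{NP}$. We then consider how the running time has to depend on the accuracy. Both reductions produce binary channels, with values written as $0$ and $1$.

### 3.1. Exact Minima

We use Holyer's theorem [10]: it is NP-complete to decide whether a simple cubic graph has a proper edge colouring with three colours.

Let $G$ be a simple cubic graph with $\mu$ edges. The channels are the $n=3\mu$ pairs $(e,\gamma)$, where $e$ is an edge and $\gamma\in\mathbb Z/3\mathbb Z$ is a colour. To the channel $(e,\gamma)$ with $e=uv$ we assign the triple

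$$\{e,\ (u,\gamma),\ (v,\gamma)\}.$$

Its elements are called *points*, so the points are the edges and the vertex–colour pairs. Each point lies in exactly three triples, and two different triples share at most one point.

Two different channels *conflict* if their triples meet. Each channel conflicts with exactly six others. Let $\kappa(J)$ be the number of unordered conflicting pairs in $J$. A set of $\mu$ channels with $\kappa=0$ is the same as a proper edge colouring of $G$.

**Lemma 3.1.** *If $G$ has a proper edge colouring with three colours, then there is a permutation $\tau$ such that $\kappa(J_\mu^\tau)=0$, and $\kappa(J_t^\tau)\le\kappa(J)$ for all $t$ and all $J$ with $|J|=t$.*

*Proof.* Let $\varphi$ be the colouring. For each $i\in\{0,1,2\}$, the triples of the $\mu$ channels $(e,\varphi(e)+i)$ cover every point exactly once. Let $\tau$ list these three groups one after another.

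If $d_J(z)$ denotes the number of triples from $J$ containing the point $z$, then

$$\kappa(J)=\sum_z\binom{d_J(z)}2,\qquad\sum_zd_J(z)=3|J|.$$

For a prefix of $\tau$, the numbers $d_J(z)$ differ by at most one. By convexity, such integers minimise the first sum when the second is given. □

We now define the data. For each of the $b=n(n-7)/2$ unordered pairs of different, non-conflicting channels, take one datum with value $1$ in these two channels and $0$ elsewhere. Add $M=nb^2$ data with value $0$ in all channels. This takes polynomial time.

**Lemma 3.2.** *Let $|I|=|J|=t$.*

1. *If $\kappa(I)=\kappa(J)=0$, then $c(I)=c(J)$.*
2. *If $\kappa(I)\le\kappa(J)$, then $c(I)-c(J)\ge-b^2$.*
3. *If $\kappa(I)<\kappa(J)$, then $c(I)-c(J)>2M-b^2$.*

*Proof.* By inclusion and exclusion, the number of data which vanish on $J$ is

$$Z(J)=M+b-t(n-7)+\binom t2-\kappa(J),$$

and $Z(J)\ge M$. The other blocks of $\Pi_J$ contain at most $b$ data in total, so $0\le c(J)-Z(J)^2\le b^2$. This gives assertions 2 and 3.

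If $\kappa(J)=0$, there are $n-6-t$ data for each pattern on $J$ with a single $1$, and one datum for each pattern with two. Hence $c(J)=Z(J)^2+t(n-6-t)^2+\binom t2$, which depends only on $t$. □

**Theorem 3.3.** *Unless $\mathrm P=\mathrm{NP}$, no polynomial-time algorithm finds, for all data with binary channels, a permutation $\sigma$ such that $E^\sigma(\epsilon)=E^*(\epsilon)$ for at least one $\epsilon\in(0,1)$. In particular, it is NP-hard to find a minimiser for any given base, and NP-hard to find an asymptotically optimal permutation.*

*Proof.* Take the data constructed from $G$. Suppose that $G$ is colourable, and let $\tau$ be as in Lemma 3.1. Let $\sigma$ be any permutation with $\kappa(J_\mu^\sigma)>0$, and let $k\le\mu$ be the least index with $\kappa(J_k^\sigma)>0$.

By Lemmas 3.1 and 3.2, the difference $c(J_t^\tau)-c(J_t^\sigma)$ is zero for $t<k$, exceeds $2M-b^2$ for $t=k$, and is at least $-b^2$ for $t>k$. Equation (3) gives

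$$E^\sigma(\epsilon)-E^\tau(\epsilon)>(1-\epsilon)\epsilon^{k-1}(2M-nb^2)>0$$

for every $\epsilon\in(0,1)$.

So if $G$ is colourable, the first $\mu$ channels of any permutation which is optimal for some base form a proper colouring. If $G$ is not colourable, no $\mu$ channels do. Inspecting the output therefore decides colourability. The last assertion follows from Proposition 2.4. □

This proves the conjecture stated after Theorem 2.18 of [2], under the assumption $\mathrm P\ne\mathrm{NP}$. The conclusion holds even if the algorithm may choose the base after seeing the data.

### 3.2. Dependence on the Accuracy

We need two published results.

(a) Given a binary linear code and a parameter $k$, it is W[1]-hard under randomised reductions to distinguish minimum distance at most $k$ from minimum distance greater than $2k$ [11].

(b) Given $q$ and $\beta\in(0,1)$, one can construct in time polynomial in $q/\beta$ a multiset $X$ in $\mathbb F_2^q$ such that

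$$\lambda(a)=\frac1{|X|}\sum_{x\in X}(-1)^{\langle a,x\rangle}$$

satisfies $|\lambda(a)|\le\beta$ for all $a\ne0$ [12].

Given vectors $a_1,\dots,a_n\in\mathbb F_2^q$, we take the multiset in (b) as data, with channels $p_j(x)=\langle a_j,x\rangle$.

**Lemma 3.4.** *If the vectors $a_j$, $j\in J$, span a space $U$ of dimension $\rho$, then*

$$2^{-\rho}\le c(J)/m^2\le2^{-\rho}+\beta^2.$$

*Proof.* The expression $2^{-\rho}\sum_{a\in U}(-1)^{\langle a,x+y\rangle}$ equals 1 if $x$ and $y$ agree on $J$, and 0 otherwise. Averaging over all pairs gives $c(J)/m^2=2^{-\rho}\sum_{a\in U}\lambda(a)^2$. Now use $\lambda(0)=1$ and (b). □

**Theorem 3.5.** *Fix a rational $\epsilon\in(0,1)$. Suppose that an algorithm, given data with binary channels and $\delta>0$, finds $\sigma$ with $E^\sigma(\epsilon)\le(1+\delta)E^*(\epsilon)$ in time $g(\delta)(nm)^{O(1)}$, where $g$ is computable and the exponent is independent of $\delta$. Then every problem in W[1] has a randomised fixed-parameter algorithm.*

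*Proof.* We solve the problem in (a). Let $a_1,\dots,a_n$ be the columns of a parity-check matrix of the code. The minimum distance is the least number of linearly dependent columns. Put

$$\Delta=(1-\epsilon)\epsilon^{k-1}2^{-k},\qquad\beta=\delta=\Delta/4.$$

We may assume $k\le n$. We may also assume $(\epsilon/2)^{2k}\le\Delta/4$, since this fails only for $k$ below a constant, where exhaustive search is polynomial. Construct the data as above. By (3),

$$\Phi^\sigma:=1-\frac{E^\sigma(\epsilon)}{m^2}=(1-\epsilon)\sum_{t=1}^n\frac{c(J_t^\sigma)}{m^2}\epsilon^{t-1}.$$

Put $\Phi_0=(1-\epsilon)\sum_{t=1}^n2^{-t}\epsilon^{t-1}$.

Suppose that the distance is at most $k$. Let $\tau$ begin with $k$ dependent columns. Its $t$-th prefix has rank at most $t$, and its $k$-th prefix has rank at most $k-1$. Lemma 3.4 gives $\Phi^\tau\ge\Phi_0+\Delta$. Since $E^*(\epsilon)\le m^2$, the output $\sigma$ of the algorithm satisfies $\Phi^\sigma\ge\Phi_0+\Delta-\delta=\Phi_0+3\Delta/4$.

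Suppose that the distance exceeds $2k$. Then the $t$-th prefix of any $\sigma$ has rank $t$ for $t\le2k$, and rank at least $2k$ for $t>2k$. Lemma 3.4 gives

$$\Phi^\sigma\le\Phi_0+\beta^2+(\epsilon/2)^{2k}\le\Phi_0+\Delta/2.$$

Evaluating $\Phi^\sigma$ thus distinguishes the two cases. As $\beta$ and $\delta$ depend only on $k$ and the fixed base, this is a fixed-parameter algorithm. □

In particular, under the same assumption there is no approximation scheme which is polynomial in $n$, $m$ and $1/\delta$. Our reduction is deterministic, so the randomness enters only through (a); see [13] for recent work on deterministic versions of that result.

**Remark 3.6.** The proof of (7) uses only (1) and $f(\varnothing)=0$. So for any monotone submodular $f$ with $f(\varnothing)=0$, Algorithm 2.11 makes $O(Tn^r)$ evaluations of $f$ and achieves

$$L(\sigma)\le\Big(1+\frac{\epsilon^r}{1-\epsilon}\Big)\min_\tau L(\tau)+f(N)\epsilon^T.$$

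In this generality the error term of order $\epsilon^r$ is the right one. For $n\ge r+2$, a deterministic algorithm which knows $f$ only through evaluations, and guarantees the factor $1+(1-\epsilon)^2\epsilon^r$ for $L$, needs at least $\binom n{r+1}-1$ evaluations.

This follows from the standard device of hiding a set in a uniform matroid, cf. [14]. Run the algorithm on $f(J)=\min\{|J|,r+1\}$. If it makes fewer evaluations, some set $S$ of size $r+1$ is neither evaluated nor a prefix of the output. Lower $f(S)$ to $r$. The result is the rank function of the matroid whose bases are all $(r+1)$-sets except $S$, and the algorithm returns the same permutation for it. A permutation beginning with $S$ now has cost less than $1/(1-\epsilon)$ and is cheaper than the output by $(1-\epsilon)\epsilon^r$. This contradicts the guarantee. The lower bound concerns general submodular functions, and is not claimed for functions coming from data.

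## 4. Conclusion

A gradient descent for the Baire distance can be computed in almost linear time. In the absence of essential ties it is exact for all bases up to $4/m^2$, and for arbitrary data it loses at most the sharp factor $1/(1-\epsilon)$. Descents of higher order reduce the relative error to $\epsilon^r/(1-\epsilon)$, and so approximate the optimal Baire distance to any accuracy in polynomial time for each fixed base. Exact optimisation is NP-hard for all bases. It remains open whether, for explicitly given data, the exponent $O(\log(1/\delta))$ in Corollary 2.14 can be replaced by a more slowly growing one. We have not tested the effect of the improved permutations on classification with the Baire distance kernels of [2].

## References

[1] Contreras, P. and Murtagh, F. (2012) Fast, Linear Time Hierarchical Clustering Using the Baire Metric. *Journal of Classification*, **29**, 118-143.

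[2] Bradley, P.E. and Braun, A.C. (2015) Finding the Asymptotically Optimal Baire Distance for Multi-Channel Data. *Applied Mathematics*, **6**, 484-495.

[3] Bradley, P.E., Keller, S. and Weinmann, M. (2018) Unsupervised Feature Selection Based on Ultrametricity and Sparse Training Data: A Case Study for the Classification of High-Dimensional Hyperspectral Data. *Remote Sensing*, **10**, 1564.

[4] Iwata, S., Tetali, P. and Tripathi, P. (2012) Approximating Minimum Linear Ordering Problems. *APPROX-RANDOM 2012, Lecture Notes in Computer Science*, **7408**, 206-217.

[5] Farhadi, M., Gupta, S., Sun, S., Tetali, P. and Wigal, M.C. (2021) Hardness and Approximation of Submodular Minimum Linear Ordering Problems. arXiv:2108.00914.

[6] Abboud, E. and Schwartz, R. (2026) Tight Algorithm and Hardness for Submodular Linear Ordering. arXiv:2606.20202.

[7] Hopcroft, J. (1971) An $n\log n$ Algorithm for Minimizing States in a Finite Automaton. In: Kohavi, Z. and Paz, A., Eds., *Theory of Machines and Computations*, Academic Press, New York, 189-196.

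[8] Paige, R. and Tarjan, R.E. (1987) Three Partition Refinement Algorithms. *SIAM Journal on Computing*, **16**, 973-989.

[9] Raheli, R., Polydoros, A. and Tzou, C.-K. (1995) Per-Survivor Processing: A General Approach to MLSE in Uncertain Environments. *IEEE Transactions on Communications*, **43**, 354-364.

[10] Holyer, I. (1981) The NP-Completeness of Edge-Coloring. *SIAM Journal on Computing*, **10**, 718-720.

[11] Bhattacharyya, A., Bonnet, É., Egri, L., Ghoshal, S., Karthik C.S., Lin, B., Manurangsi, P. and Marx, D. (2021) Parameterized Intractability of Even Set and Shortest Vector Problem. *Journal of the ACM*, **68**, Article 16. Theorems 1.3 and 6.1 of arXiv:1909.01986.

[12] Alon, N., Goldreich, O., Håstad, J. and Peralta, R. (1992) Simple Constructions of Almost $k$-wise Independent Random Variables. *Random Structures & Algorithms*, **3**, 289-304.

[13] Hirahara, S., Lin, B., Liu, Y. and Ogitsuka, K. (2026) Deterministic Parameterized Inapproximability of the Shortest Vector and Minimum Distance Problems. arXiv:2611.26273.

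[14] Jensen, P.M. and Korte, B. (1982) Complexity of Matroid Property Algorithms. *SIAM Journal on Computing*, **11**, 184-190.
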